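# Online Clustering of Contextual Cascading Bandits without User Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether online clustering of contextual cascading bandits needs to know who the user is. Our agent has unlimited memory, but can recognize a visitor only by a rewritable tag with $S$ values. When $u$ users from $m$ clusters arrive uniformly, the cost of the unknown partition is exponential in $u$ for $S=m$ and nearly linear for $S=m+2$. For $S=m+1$, we show that the optimal regret on symmetric instances is $u^{\max\{1,2/\Lambda\}}$ up to logarithms. Here $\Lambda$ is the largest likelihood ratio of one cascade observation, and it grows exponentially with the list length. When arrivals may react to the tags, no constant number of tags avoids an exponential cost, and $\Theta(\ln u)$ tags are necessary and sufficient at polynomial horizons.

## 1. Introduction

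In the cascade model, a user reads a list of $K$ items from the top and stops at her first click. Li (2017) combined this feedback with an unknown partition of $u$ users into $m$ clusters. The resulting algorithm, CLUB-cascade, has a regret bound of order $\tilde O(u+\sqrt T)$ in $T$ rounds when the other parameters are fixed.

CLUB-cascade and its successors receive the identity of every visitor and store a regression model for her. Yet once the clusters are found, only her cluster label is used. It is natural to ask whether the identity was needed at all.

We replace it by a *tag*, such as a short cookie, which the agent reads and rewrites at each visit. The agent may remember everything that it has seen, but it is not told whether two visits come from the same person. We find the following worst-case costs of learning the partition at long horizons, up to logarithms.

| Arrivals | Number of tags | Cost |
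|---|---|---|
| uniform | $m$ | $e^{\Theta(u)}$ |
| uniform | $m+1$ | at most $u^2$, and exactly $u^{\max\{1,2/\Lambda\}}$ on symmetric instances |
| uniform | $m+2$ | $u$ |
| arbitrary | any constant | $e^{\Omega(u)}$ |
| arbitrary | $O(\ln(uT))$ | $u$ |

Thus $\lceil\log_2(m+2)\rceil$ bits per user preserve the known dependence on $u$ and $T$. On symmetric instances, a long enough list saves one more tag. The assumption of uniform arrivals, which is mostly a convenience when identities are visible, becomes essential.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm and the results. Full proofs are in the appendices.

## 2. Related Work

Kveton et al. (2015) introduced cascading bandits, and Gentile, Li, and Zappella (2014) introduced online clustering of bandits. After Li (2017) joined the two, Li et al. (2019) allowed unequal user frequencies in clustering. Li et al. (2025) obtained a clustering cost of $\tilde O(ud/(\gamma^2\lambda_x))$ under weaker assumptions on the items. All these clustering algorithms use identities. Esfandiari, Mirrokni, and Schneider (2022) study a different kind of anonymity, in which rewards are aggregated over groups chosen by the learner.

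The closest ideas come from finite-memory hypothesis testing on a single stream, surveyed by Berg, Ordentlich, and Shayevitz (2023). Cover (1969) used a clock and long runs to drive the error to zero. Koplowitz (1975) showed that $m+1$ states are necessary and sufficient to do so for $m$ hypotheses. Without a clock, Hellman and Cover (1970) bounded the error from below through extreme likelihood ratios.

Our sieve is a version of Cover's run test, and Theorem 3 borrows the cut argument of Hellman and Cover. The single-stream lower bounds do not apply here, because our agent has unlimited memory and can isolate a user on a tag of her own. Indeed, $m$ tags eventually suffice. The questions here concern the dependence on the population size and the arrival process.

We also use AND/OR amplification (Valiant 1984; Brody and Verbin 2010), the entropy of Arimoto (1971), and the pool mixes of anonymous communication (Serjantov, Dingledine, and Syverson 2002).

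## 3. Problem Setup

There are $u$ users in $m\ge2$ nonempty clusters. Cluster $j$ has a weight vector $\theta_j\in\mathbb R^d$ of norm at most $1$. Item $x$ attracts its members with probability $\theta_j^\top x\in[0,1]$, independently across items and rounds.

Each user holds one of $S$ tags, and all start with the same tag. In round $t$ one user visits. The agent sees her tag and a set $D_t$ of $L>K$ items, and shows a list $X_t$ of $K$ distinct items. It observes the position of the first attractive item, or that there is none. It then gives her any tag.

The regret $R(T)$ is the expected number of clicks lost in $T$ rounds against showing every visitor her best list. We assume the following.

**Cluster regularity.** $\|\theta_i-\theta_j\|_2\ge\gamma>0$ for $i\ne j$.

**User uniformness.** The visitors are independent and uniform. This assumption is dropped in Theorem 3.

**Item regularity.** The feature vectors in $D_t$ are drawn independently of everything else from a law $\nu$ on the unit ball, with $\mathbb E[xx^\top]\succeq\lambda_xI$ and $\lambda_x>0$. Distinct items may have equal features. As in Li et al. (2025), we impose no variance condition.

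The agent knows $u,T,m,\gamma,\lambda_x$. It sees every change of tag, so it also knows how many users hold each tag.

## 4. Algorithm and Results

### Notations

Put $\ell=\lceil3\ln(uT)\rceil$ and $\Delta=\gamma\lambda_x/(2\sqrt d)$. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ may depend on everything except $u,T,S$. The notation $\tilde O$ hides constant powers of $\ell$.

Call an instance *regular* if:

- $\nu$ has finite support, on which $0<\theta_j^\top x<1$;
- every cluster has $v=u/m$ members;
- for any two clusters, with positive probability no list from $D_t$ is optimal for both.

Let $P_j(o\mid X)$ be the probability of outcome $o$ when cluster $j$ is shown the list $X$. With $X$ ranging over $K$-tuples of support points, define
$$
\Lambda_{ji}=\max_{X,o}\frac{P_j(o\mid X)}{P_i(o\mid X)},\qquad
\Lambda_-=\min_{i\ne j}\Lambda_{ji},\qquad \Lambda_+=\max_{i\ne j}\Lambda_{ji}.
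$$
These numbers exceed $1$. A regular instance is *symmetric* if $\Lambda_-=\Lambda_+$.

For example, let $\nu$ be uniform on $e_1,\dots,e_m$. Let $e_j$ attract cluster $j$ with probability $p$ and the other clusters with probability $q$, where $0<q<p$ and $p^2+(m-1)q^2\le1$. This *topic instance* is symmetric, with
$$
\Lambda_\pm=\Big(\frac{1-q}{1-p}\Big)^{K-1}\max\Big\{\frac pq,\frac{1-q}{1-p}\Big\}.
$$

On a regular instance, condition on the entire past, including the identities and the agent's state. Consider a visitor from cluster $j$ with tag $s$. Let $r_j(s,s')$ be the probability that she leaves with tag $s'$, and let $g_j(s)$ be her expected regret. The law of $(D_t,X_t)$ depends on $s$ but not on $j$. Hence there is a constant $g_0>0$ such that
$$
r_j(s,s')\le\Lambda_+r_i(s,s'),\qquad g_i(s)+g_j(s)\ge g_0\qquad(i\ne j).\tag{1}
$$

Let $n_s\in\mathbb N^m$ count the holders of tag $s$ by cluster, and write $|n|=\sum_jn_j$. The *owner* of a tag is a most frequent cluster on it. The *impurity* after round $t$ is
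$$H_t=\sum_s\big(|n_s|-\|n_s\|_\infty\big).$$
We have $H_0=u-v$ and $|H_{t+1}-H_t|\le1$. By (1), at most one cluster has $g_j(s)<g_0/2$. So under uniform arrivals,
$$
R(T)\ge\frac{g_0}{2u}\sum_{t<T}\mathbb EH_t.\tag{2}
$$

### Algorithm

Two operations use an empty tag, called the *spare*.

An *interview* gives the spare to one visitor. Her later visits can then be recognized, and each takes $u$ rounds in expectation to arrive.

A *sieve* from tag $A$ to tag $B$ has a length $w$ and a test, which may *fire* at each visit. First exchange the names of $A$ and the spare, so that all holders of $A$ now hold the spare. For a Poisson$(uw)$ number of rounds, test each visitor who holds the spare, and return her to $A$ if the test fires. Then move the remaining *survivors* to $B$ as they visit.

By Poisson splitting, users survive independently. A user whose test fires with probability $a$ survives with probability $e^{-wa}$. A sieve takes at most $u(w+1+\ln u)$ rounds in expectation.

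Algorithm 1 is for regular instances, and knows $\nu$ but not the weight vectors. Its tags are $m$ labels and a spare. Outside interviews, a user is served according to her most recent label.

> **Algorithm 1: Sieve-cascade**
>
> 1. Interview $m\ell$ visitors to estimate the clusters' attraction probabilities. Compute $\Lambda\in(1,2]$ and, for each $i\ne j$, a test $(j,i)$ and a number $a_{ji}$. The test shows only lists optimal for $j$. It fires with probability at least $a_{ji}$ on cluster $j$ and at most $a_{ji}/\Lambda$ on cluster $i$.
> 2. For $k=1,\dots,\lceil u^{1/\Lambda}\rceil$, put $\rho_k=2/(k+1)$ and perform a *sweep*: for $i=1,\dots,m$ and each $j\ne i$, sieve from $j$ to $i$ with test $(j,i)$ and length $\Lambda\ln(1/\rho_k)/a_{ji}$.
> 3. Repeat until time $T$: draw $(j,i)$ uniformly and put the holders of $j$, if any, on the spare. Return them as test $(j,i)$ fires, until exactly one is left. Interview her and give her the label found.

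### Analysis

All our lower bounds hold even for agents that know $\nu$ and the weight vectors.

**Theorem 1.** *Fix a regular instance. Let $S=m+1$, let $u$ be large and let $T\ge u^2$. Every agent has*
$$R(T)=\Omega\big(u^{\max\{1,\,2/\Lambda_+\}}\big),$$
*and Algorithm 1 has*
$$R(T)=O\big(u^{\max\{1,\,2/\Lambda_-\}}\ell^4\big).$$

For the topic instance with $p=0.12$ and $q=0.1$, the optimal exponent is $5/3$ at $K=1$, about $1.56$ at $K=4$, and $1$ from $K=24$ on.

*Proof sketch.* After $k$ sweeps, about $uk^{1-\Lambda}$ users are misplaced. When about $u^{1/\Lambda}$ remain, the last survivor of a sieve is misplaced with constant probability, so interviews can be directed at the right users. For the lower bound, all tags but one are large and nearly pure once the impurity is small. Every change of tag therefore involves such a tag. This limits how fast $\sum_s(|n_s|-\|n_s\|_\kappa)$ can fall, where $\kappa$ is the Hölder conjugate of $\Lambda_+$. ∎

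For general instances, fix any algorithm for a single cluster. Let $R^\circ(T)$ be the regret of running one copy on each true cluster. The single-cluster bound of Li (2017, Corollary 3) is $O(\sqrt T\ln T)$, and gives the same order for $R^\circ(T)$.

**Theorem 2.** *On every instance one can achieve $R(T)\le R^\circ(T)+Q$, where*

- *(a) $Q=e^{O(u)}\ell^2$ with $m$ tags;*
- *(b) $Q=O(u^2\ell^2)$ with $m+1$ tags;*
- *(c) $Q=umd\,\ell^{O(1/\Delta)}$ with $m+2$ tags;*
- *(d) $Q=umd\,(\ell/\Delta)^{O(1)}$ with $m+O(\ln(2/\Delta))$ tags.*

*The constants in (c) and (d) are absolute. On a regular instance with $u$ large, every agent has $R(T)=\Omega(\min\{T,e^{cu}\})$ if $S=m$, and $R(T)=\Omega(T)$ if $S<m$.*

Apply the lower bounds to a topic instance with $\Lambda_\pm<2$ and $T=u^2$. They show that $m+2$ is the least number of tags that guarantees regret $\tilde O(u+\sqrt T)$.

### Extensions to Arbitrary Arrivals

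Now let a *schedule* choose each visitor from the past, including the current tags.

**Theorem 3.**

*(a) With $O(\ell)$ tags, one can achieve $R(T)=O(\sqrt T\ln T+u\ell^2)$ on every instance and under every schedule.*

*(b) Fix a regular instance and $\omega>\Lambda_+$. There are $c>0$ and a schedule, which does not use the users' clusters, under which every agent has*
$$R(T)\ge c\,\omega^{-2S}\,T\qquad\text{whenever}\qquad S+\ln T\le c\,u\,\omega^{-2S}/S .$$

For constant $S$, the regret is therefore linear up to a horizon exponential in $u$. Next let $T=u^a$ with $a\ge2$ fixed. If $\omega^{2S}\le\sqrt u$, part (b) gives regret $\Omega(\sqrt{uT})$. So $\Theta(\ln u)$ tags are necessary and sufficient for regret $\tilde O(u+\sqrt T)$.

### Discussions

Our algorithms for uniform arrivals sometimes leave very few users on a tag, and this cannot be avoided. On a regular instance, allow any number of tags and any initial assignment with $H_0\ge k\ge8\Lambda_+$. Suppose that the agent keeps every tag on at least $k$ users. Lemma 5 and (2) then give regret $\Omega\big((k/u)\min\{T,e^{ck}\}\big)$.

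Our dependence on $\gamma$ and $\lambda_x$ is worse than that of algorithms with identities. The bounds of Theorem 1 need not match on asymmetric instances. We also do not know whether Theorem 3(b) holds for schedules that cannot see the tags.

## 5. Conclusions

Under uniform arrivals, a cluster label with two spare values can replace the user's identity. With one spare value, the regret is a power of the population size, and on symmetric instances its exponent is set by the likelihood ratio of one cascade. Without uniform arrivals, the number of tags must grow logarithmically, however much the agent remembers.

## A. Proof of Theorem 1

### Lower bound

Since $H_t\ge u/2-t$, inequality (2) gives $R(T)=\Omega(u)$. So assume $\Lambda:=\Lambda_+<2$. Put
$$\beta=\frac1{\Lambda-1},\qquad\kappa=\beta+1,\qquad\psi(n)=|n|-\|n\|_\kappa .$$
Lemma 4 lists the properties of $\psi$ and defines a constant $C_1$. Let
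$$
\Psi=\sum_s\psi(n_s),\qquad V=\Psi+2C_1\sum_s\ln(1+|n_s|)+u^{1/\Lambda}.
$$
Then $H/2\le\Psi\le H$. Also $V^\kappa\ge u^\beta$, because $\kappa/\Lambda=\beta$.

**One round.** Condition on the past, and let $\xi$ be the next increment of $V$. It is bounded by a constant. A member of cluster $j$ moves from $s$ to $s'\ne s$ with probability $f^{ss'}_j/u$, where $f^{ss'}_j=n_{sj}r_j(s,s')$. For this move, Lemma 4(iii) gives
$$
\xi\ge\partial_j\psi(n_{s'})-\partial_j\psi(n_s)-3C_1/|n_s|.\tag{3}
$$
Indeed, the logarithmic term at $s'$ gains at least $C_1/(1+|n_{s'}|)$, which covers the Taylor error there. The logarithmic term at $s$ loses at most $2C_1/|n_s|$.

We have $\sum_{s'\ne s}f^{ss'}\le n_s$ coordinatewise, $\nabla\psi\ge0$, and $\nabla\psi(n_s)\cdot n_s=\psi(n_s)$. Hence the negative part of $\xi$ satisfies
$$
u\,\mathbb E\xi^-\le\Psi+3C_1S\le CV.\tag{4}
$$

**The drift.** Put $\varepsilon=(4\Lambda H/v)^\beta$. We claim that for $s\ne s'$ and $f=f^{ss'}$,
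$$
\nabla\psi(n_{s'})\cdot f\ge(1-\varepsilon)\,\nabla\psi(n_s)\cdot f.\tag{5}
$$
This is clear if $\varepsilon\ge1$ or $f=0$. Otherwise $H<v/4$. Then every cluster has more than $3v/4$ members on tags that it owns. There are only $m+1$ tags, so it owns one or two. Thus at least $m$ tags carry $v/4$ or more members of their owner. One of $s,s'$ is such a tag. Call its owner $j$.

If that tag is $s'$, then $\partial_i\psi(n_{s'})\ge1-\varepsilon$ for every $i\ne j$.

If it is $s$, then (1) gives $f_i/f_j\le4\Lambda H/v$, so $\partial_i\psi(f)\ge1-\varepsilon$ for every $i\ne j$. Moreover $\nabla\psi(n_{s'})\cdot f\ge\psi(f)=\nabla\psi(f)\cdot f$.

In both cases $\nabla\psi(n_{s'})\cdot f\ge(1-\varepsilon)\sum_{i\ne j}f_i$, and Lemma 4(iv) proves (5). Summing (3) over all moves now gives
$$
u\,\mathbb E\xi\ge-\varepsilon\Psi-3C_1S\ge-CV^\kappa u^{-\beta}.\tag{6}
$$

**Conclusion.** Since $\xi$ is bounded and $V$ is large, Taylor's formula gives
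$$(V+\xi)^{-\beta}-V^{-\beta}\le\beta V^{-\kappa}\big(-\xi+C|\xi|/V\big).$$
Substitute $|\xi|=\xi+2\xi^-$, and apply (4) and (6). The expected increment of $V^{-\beta}$ is at most
$$Cu^{-1}V^{-\kappa}\big(V^\kappa u^{-\beta}+1\big)\le2Cu^{-1-\beta}.$$

Initially $V_0\ge u/4$. Fix $\delta\in(0,1)$. For large $u$ and all $t\le\delta u^{1+1/\Lambda}$, we obtain
$$\mathbb EV_t^{-\beta}\le C\delta\,u^{1/\Lambda-\beta}=C\delta\,u^{-\beta/\Lambda}.$$
For small $\delta$, Jensen's inequality gives $\mathbb EV_t\ge3u^{1/\Lambda}$. The logarithmic terms of $V$ total $O(\ln u)$, so $\mathbb EH_t\ge\mathbb E\Psi_t\ge u^{1/\Lambda}$. By (2), $R(T)=\Omega(u^{2/\Lambda})$. ∎

### Upper bound

**Step 1.** In each interview, place each support point first, when it is available, until it has $\ell^3$ observations. All the interviews together take $O(u\ell^4)$ rounds in expectation. With probability $1-O(\ell e^{-\ell})$, every cluster is sampled and every attraction probability is estimated within $1/\ell$. The complement costs $O(1)$ regret, so condition on this event.

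For large $u$, two estimates are within $2/\ell$ in every coordinate exactly when they come from the same cluster. Keep one estimate per cluster. It preserves all strict inequalities between that cluster's attraction probabilities, so a list optimal for the estimate is truly optimal. The estimated outcome probabilities $\hat P_j$ have error at most $K/\ell$.

For each pair $(j,i)$, choose $(X,o)$ to maximize
$$\frac{\hat P_j(o\mid X)-K/\ell}{\hat P_i(o\mid X)+K/\ell}.$$
Consider the event that $D_t$ consists of the items of $X$ and $L-K$ further copies of the one ranked lowest by estimate $j$. It has a known probability $\pi\ge c$. On this event $X$ is optimal for $j$, so test $(j,i)$ shows $X$ and fires on outcome $o$. Otherwise the test shows any list optimal for estimate $j$ and does not fire.

Put $a_{ji}=\pi(\hat P_j(o\mid X)-K/\ell)$. Let $\Lambda$ be the minimum of $2$ and all the maximized ratios. The tests then have the properties stated in Algorithm 1. Every $a_{ji}$ and every firing probability is at least a constant. Finally, $\Lambda\ge\min\{2,\Lambda_-\}-O(1/\ell)$, so
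$$u^{2/\Lambda}=O\big(u^{\max\{1,2/\Lambda_-\}}\big).$$

**Step 2.** Call a user *misplaced* if her label is not her cluster. Only misplaced users cause regret. In a sieve from $j$ to $i$ during sweep $k$, a member of $j$ survives with probability at most $\rho_k^\Lambda$. A member of $i$ survives with probability at least $\rho_k$.

Let $e_k$ be the probability that a given user is misplaced before sweep $k$. If she is, the sweep gives her a chance of at least $\rho_k$ to reach her own label. It gives her fewer than $m$ chances to leave that label. Hence
$$e_{k+1}\le(1-\rho_k)e_k+m\rho_k^\Lambda .$$
Multiplying by $k(k+1)$ and summing gives $e_k\le4mk^{1-\Lambda}$. Before and after each sieve of sweep $k$, the expected number of misplaced users is therefore $O(uk^{1-\Lambda})$.

A sieve has two parts, the testing and the moving of survivors. Each has conditional expected duration $O(u\ell)$. The set of users who are misplaced at some time during a part is determined when that part begins. By Wald's identity, each of them makes $O(\ell)$ visits in expectation. So Step 2 costs
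$$O\Big(u\ell\sum_{k\le\lceil u^{1/\Lambda}\rceil}k^{1-\Lambda}\Big)=O(u^{2/\Lambda}\ell^2).$$

The labels of different users evolve independently from sieve to sieve. The final number $M$ of misplaced users is thus a sum of independent indicators with mean $O(u^{1/\Lambda})$. It follows that $\mathbb EM^2=O(u^{2/\Lambda})$.

**Step 3.** To interview a user with label $j$, run each test $(j,i')$ on $C\ell$ of her visits. Accept $j$ if every firing frequency is at least $a_{ji'}(1+1/\Lambda)/2$. Otherwise try the other labels in the same way. By Hoeffding's inequality, an interview makes a wrong acceptance or rejection with probability at most $e^{-\ell}$. Such errors cost at most $T^2e^{-\ell}\le1$ in total. Until the first error, correctly labelled users cause no regret and keep their labels.

Suppose that $n\ge1$ users are misplaced. A repetition lasts $O(u\ell)$ rounds in expectation, so it costs $O(n\ell)$. For some pair $(j,i)$, at least $n/m^2$ members of $i$ hold label $j$. This pair is drawn with probability at least $m^{-2}$.

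Users then leave the spare in the order of independent exponential clocks whose rates are their firing probabilities. At clock time $\ln(2u)/a_{ji}$, all members of $j$ have left with probability at least $1/2$. Independently, each member of $i$ remains with probability at least $(2u)^{-1/\Lambda}$. So the last user is misplaced with probability at least $c\min\{1,nu^{-1/\Lambda}\}$. Step 3 therefore costs at most
$$
C\,\mathbb E\sum_{n=1}^M\frac{n\ell}{\min\{1,nu^{-1/\Lambda}\}}\le C\ell\,\mathbb E\big[M^2+Mu^{1/\Lambda}\big]=O(u^{2/\Lambda}\ell).
$$
Adding the three steps proves the bound. ∎

## B. Proof of Theorem 2

For each upper bound, we make the tags equal to the clusters in $O(Q)$ expected rounds, with failure probability $O(mdu\ell e^{-\ell})$. We then start one copy of the single-cluster algorithm on each tag. A round costs at most $1$, so this suffices. A step made impossible by an earlier failure is skipped.

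A *probe* $z=(k,\pm)$, with $k\in[d]$, shows the first $K$ items in the order drawn. Let $x$ be the first item, and let $y$ indicate a click on it. The probe fires with probability $(1\pm yx_k)/2$. On cluster $j$, its firing probability is
$$\phi_j(z)=\tfrac12\big(1\pm(\mathbb E[xx^\top]\theta_j)_k\big).$$
By cluster and item regularity, for all $i\ne j$ some probe satisfies
$$\phi_i(z)\ge\phi_j(z)+\Delta.\tag{7}$$
An interview of $O(d\ell/\Delta^2)$ visits estimates all entries of $\phi_j$ within $\Delta/5$, except with probability $de^{-\ell}$. Two such estimates are within $\Delta/2$ in every entry exactly when they come from the same cluster.

**(a)** A *trial* gives every visitor a uniformly random tag for $\lceil u\ln2u\rceil$ rounds. With probability at least $m^{-u}/2$, the tags then equal the clusters.

Let $\bar\phi_s$ be the mean of $\phi$ over the holders of $s$, and call $\sum_s|n_s|\,\|\bar\phi_s\|_2^2$ the *score*. It equals a fixed number minus the within-tag sum of squares. So the score is maximal when the tags equal the clusters, and smaller by at least $\Delta^2/2$ otherwise.

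With the tags frozen, $u^{O(1)}\ell$ expected rounds of probes estimate the score within $\Delta^2/10$, except with probability $m^{-u}e^{-\ell}$. Run $2m^u\ell$ trials and record the largest estimate. Then run at most as many again, stopping when an estimate is at least the record minus $\Delta^2/5$. If both batches contain a correct trial and all estimates are accurate, we stop at a correct trial.

**(b)** Interview the next visitor and label her by matching her estimate with the earlier ones. Do this $u\ell$ times. The users interviewed are independent and uniform, so all are covered except with probability $ue^{-\ell}$.

**(c)** We extract one cluster at a time, $m-1$ times. At most $m-2$ tags hold finished clusters, which leaves four: *candidate*, *kept*, *dropped* and the spare. All unfinished users start as candidates. Interview one of them, from cluster $j$ say, to obtain $\hat\phi$, and return her to the candidates.

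For a probe $z$, take a sieve of length $w=(2/\Delta)\ln(6\ell)$, and put $\alpha=e^{-w(\hat\phi(z)+\Delta/5)}$. The sieve has the following property.

> $(*)$ It selects a member of $j$ with probability at least $\alpha$. It selects a member of any cluster $i$ satisfying (7) with probability at most $\alpha/(6\ell)$.

A *pass* runs this sieve from candidate to kept $\lceil\ell/\alpha\rceil$ times. It then moves the remaining candidates to dropped, and renames kept as candidate. A pass drops a member of $j$ with probability at most $e^{-\ell}$. It keeps a member of such an $i$ with probability at most $1/3$.

Run $\ell$ passes for each probe. Except with probability $u(2d\ell+1)e^{-\ell}$, the candidates are now exactly cluster $j$. Since $1/\alpha=\ell^{O(1/\Delta)}$, the expected duration is as claimed.

**(d)** We obtain $(*)$ more cheaply with Valiant's amplification. Let $p_*=(\sqrt5-1)/2$, and choose $w$ with $e^{-w(\hat\phi(z)+\Delta/2)}=p_*$. Then $0.32\le w\le1/\Delta$. This sieve selects members of $j$ with probability at least $p_*+\Delta/20$, and members of such an $i$ with probability at most $p_*-\Delta/20$.

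Given a procedure that selects with probability $p$, run it and then run it again on the selected users. Collect those rejected in either run on one additional tag, and declare them selected. The new selection probability is $1-p^2$. This map is decreasing, and
$$|1-p^2-p_*|=(p+p_*)\,|p-p_*|.$$
So it multiplies any margin of at most $0.1$ by at least $1.1$, while exchanging the two sides.

After an even number $O(\ln(2/\Delta))$ of levels, the two probabilities are at least $0.71$ and at most $0.52$. One run takes $u\ell(2/\Delta)^{O(1)}$ expected rounds. With one more tag, require selection in $n=O(\ln\ell)$ successive runs. This gives $(*)$ with $\alpha=0.71^n=\ell^{-O(1)}$, and we continue as in (c).

**Lower bounds.** If $S<m$, some cluster owns no tag, so $H_t\ge v$. If $S=m$ and $H_t<v/2$, every cluster owns exactly one tag, which has at least $v/2$ holders. Lemma 5 then applies with $k=v/2$. In both cases (2) gives the claim. ∎

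## C. Proof of Theorem 3

**(a)** Let $n=\lceil10/\Delta\rceil$. Each user goes through all probes $z$ and all thresholds $a\in\{1/n,\dots,(n-1)/n\}$. For each, her tag runs a walk from $0$ until it reaches $\pm n\ell$. A step is the indicator that the probe fires, minus an independent Bernoulli$(a)$ variable.

A step is nonzero with probability at least $1/n$, so a walk takes $O(\ell^2)$ of her visits in expectation. If $|\phi_j(z)-a|\ge1/n$, the odds of a step in the correct direction are at least $e^{4/n}$. The walk then ends on the wrong side with probability at most $e^{-4\ell}$. Barring such errors, the number of positive endings divided by $n$ is within $2/n\le\Delta/5$ of $\phi_j(z)$.

The tag stores these counts, the current pair $(z,a)$ and the position of the walk. This takes $O(\ell)$ values. The agent groups finished tags by their estimates and serves each group with its own single-cluster algorithm. None of these bounds depends on the schedule.

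**(b) The schedule.** Let $N=\lfloor v/(2S)\rfloor$. The hypothesis, with $c$ small, makes $N$ as large a constant as needed below. The *pool* of a tag consists of its holders who have visited before.

If some pool has $N+1$ members, call it *overfull* and draw the visitor uniformly from it. Otherwise draw her uniformly from the users who have never visited. By induction, no pool exceeds $N+1$ members and at most one is overfull. When a new user is drawn, at most $v/2$ users have visited. So she belongs to any given cluster with probability at least $1/(2m)$.

**The barrier.** Write $\Lambda=\Lambda_+$ and $\omega=\Lambda e^{2\eta}$. Define
$$
\sigma_0=\frac{\omega^{-2S-1}}{2m},\qquad\sigma(x)=\sigma_0\,\omega^{2x/N},\qquad G(x)=\frac{N(\sigma(x)-\sigma_0)}{\omega-1/\omega}.
$$
Then
$$
G(x+N)-G(x)=\omega N\sigma(x),\qquad G(x)-G(x-N)=N\sigma(x)/\omega.\tag{8}
$$
For large $N$ we also have $G(x+1)-G(x)\le\sigma(x)$, because $2\ln\omega<\omega-1/\omega$.

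Fix a cluster $j$ and a set $A$ of tags. Let $q_A$ count the members of $j$ in the pools of $A$. Let $\chi_A$ indicate that one of these pools is overfull, and let $x_A$ be their total size minus $\chi_A$. Put
$$Z_A=q_A-G(x_A)-\chi_A\,\sigma(x_A).$$
Initially $Z_A=0$. Write $\sigma=\sigma(x_A)$, and let $I$ indicate that the visitor belongs to $j$. A round has one of three effects.

- If she enters the pools of $A$ from outside them, then $x_A$ or $\chi_A$ rises by one. So $Z_A$ changes by at least $I-\sigma$.
- If she leaves them, then $\chi_A$ falls to $0$. So $Z_A$ changes by $\sigma-I$.
- Otherwise nothing changes, or $x_A$ rises by one while $\chi_A$ falls to $0$. So $Z_A$ does not decrease.

Let $b=\epsilon N\sigma_0$ for a small constant $\epsilon$. Let $\tau$ be the first time that $Z_A<-b$ for some $A$ and $j$.

**The drift.** Suppose that $t<\tau$ and $Z_A\le0$. Let $f$ be the conditional probability that $I=1$, and let $s$ be the overfull pool, if there is one. Then:

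- If $s\notin A$, comparing $Z_A$ with $Z_{A\cup\{s\}}$ and using (8) gives $q_{\{s\}}\ge\omega N\sigma-b$.
- If $s\in A$, comparing with $Z_{A\setminus\{s\}}$ gives $q_{\{s\}}\le N\sigma/\omega+\sigma+b$.
- If there is no overfull pool, then $f\ge1/(2m)\ge\omega\sigma$.

In the first two cases $f=q_{\{s\}}/(N+1)$. For small $\epsilon$ and large $N$, a visitor from outside the pools of $A$ therefore has $f\ge\Lambda e^\eta\sigma$. A visitor from inside has $f\le e^{-\eta}\sigma/\Lambda$.

Now condition also on her new tag. By (1) and Bayes' rule, the probability $p$ that $I=1$ lies in $[f/\Lambda,\Lambda f]$. So $p\ge e^\eta\sigma$ if she enters, and $p\le e^{-\eta}\sigma$ if she leaves. In these two cases respectively,
$$
\mathbb Ee^{-\eta(I-\sigma)}\le e^{\eta\sigma-p\eta e^{-\eta}}\le1,\qquad
\mathbb Ee^{-\eta(\sigma-I)}\le e^{-\eta\sigma+p\eta e^{\eta}}\le1 .
$$
Thus $e^{-\eta Z_A}$ does not increase in expectation. If instead $Z_A>0$, the next value of $e^{-\eta Z_A}$ is at most $e^\eta$. Its expectation at time $\min\{T,\tau\}$ is therefore at most $1+Te^\eta$. By Markov's inequality, a union bound and the hypothesis,
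$$\mathbb P(\tau\le T)\le m2^S(1+Te^\eta)e^{-\eta b}\le\tfrac12 .$$

**The regret.** Before $\tau$, an overfull pool has at least $G(N)-b=(\omega-\epsilon)N\sigma_0$ members of every cluster. So every visitor, new or not, belongs to each cluster with conditional probability at least $\sigma_0$. Her tag is determined by the past. By (1), the round costs at least $g_0\sigma_0$, and hence $R(T)\ge g_0\sigma_0T/2$. ∎

## D. Technical Lemmas

**Lemma 4.** *Let $1<\Lambda\le2$, $\beta=1/(\Lambda-1)$ and $\kappa=\beta+1$. On $\mathbb R_+^m$, let $\psi(n)=|n|-\|n\|_\kappa$. Thus $\partial_j\psi(n)=1-(n_j/\|n\|_\kappa)^\beta\in[0,1]$ for $n\ne0$, and we set $\partial_j\psi(0)=1$. Then:*

*(i) $\nabla\psi(n)\cdot f\ge\psi(f)$ for all $f\ge0$, with equality at $f=n$.*

*(ii) $\frac12(|n|-\|n\|_\infty)\le\psi(n)\le|n|-\|n\|_\infty$.*

*(iii) There is a constant $C_1$ such that, whenever $n$ and $n\pm e_j$ lie in $\mathbb N^m$,*
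$$|\psi(n\pm e_j)-\psi(n)\mp\partial_j\psi(n)|\le C_1/(1+|n|).$$

*(iv) If $f_i=r_in_i$ and $r_i\ge r_j/\Lambda\ge0$ for all $i$, then $\nabla\psi(n)\cdot f\le\sum_{i\ne j}f_i$.*

**Proof.** Part (i) is Hölder's inequality. Part (ii) follows from
$$\|n\|_\infty\le\|n\|_\kappa\le\|n\|_2\le\sqrt{|n|\,\|n\|_\infty}\le\tfrac12(|n|+\|n\|_\infty).$$

For (iii), $\kappa\ge2$ gives $|\partial_j^2\psi(n)|\le\beta/\|n\|_\kappa\le\beta m/|n|$. Apply Taylor's formula when $|n|\ge2$, and use $0\le\partial_j\psi\le1$ otherwise.

For (iv), the case $n=0$ is trivial, so scale to $\|n\|_\kappa=1$. Then $\nabla\psi(n)\cdot f=\sum_if_i-\sum_ir_in_i^\kappa$. Since $1/\kappa+1/\Lambda=1$, Young's inequality gives
$$
\sum_ir_in_i^\kappa\ge r_j\Big(n_j^\kappa+\frac{1-n_j^\kappa}\Lambda\Big)=r_j\Big(\frac{n_j^\kappa}\kappa+\frac1\Lambda\Big)\ge r_jn_j=f_j.\qquad∎
$$

**Lemma 5.** *Consider a regular instance with uniform arrivals. Let $k\ge8\Lambda_+$ and $h=\lfloor k/(4\Lambda_+)\rfloor$. Suppose that $H_0\ge h$, and that every tag has at least $k$ holders whenever $H_t<h$. Then $\mathbb EH_t\ge h-\log_3(2t+1)$.*

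**Proof.** Suppose that $H_t<h$. Every tag then carries at least $3k/4$ members of its owner, so one move changes no owner. A move between tags with the same owner does not change $H$.

Now consider a move from $s$ to $s'$, with owners $j\ne i$. It raises $H$ with probability $n_{sj}r_j(s,s')/u$, and lowers it with probability $n_{si}r_i(s,s')/u$. By (1) and $n_{si}\le h$, the first probability is at least three times the second.

Hence $Y_t=3^{-\min\{H_t,h\}}$ does not increase in expectation when $H_t<h$. When $H_t\ge h$, it increases by at most $2\cdot3^{-h}$. By Jensen's inequality,
$$3^{-\mathbb EH_t}\le\mathbb EY_t\le(2t+1)3^{-h}.\qquad∎$$
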